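\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\tP}{\widetilde{\mathbb{P}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\pf}[1]{\noindent{\bf Proof of #1.} }
\newcommand{\fin}{\hspace*{\fill}$\Diamond$\medskip}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]

\begin{document}

\title{A sharp total variation bound for M-estimation\\ in a multi-phase random nonlinear model}
\author{Claude}
\date{Autonomous unpublished manuscript}
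\maketitle

\begin{abstract}
We study a nonlinear regression with random design and $K$ jumps. For fixed and known $K$, the M-estimators of the regression parameters and of the change-points are known to converge jointly to a Gaussian vector and to independent minimizers of compound Poisson processes. We determine the accuracy of this approximation, allowing $K$ to be unknown and to grow with the sample size $n$. For smooth strictly convex losses, the error in total variation has the exact order $\min\{1,(\sum_k 1/m_k)^{1/2}\}$, where $m_k$ is the expected number of observations in regime $k$. The lower bound holds for each model of the class. Hence the exact rate is $n^{-1/2}$ for a fixed model, and for regimes of comparable sizes the approximation is valid if and only if $K=o(\sqrt n)$. For the change-points alone the error is $O(\sum_k 1/m_k)$. The errors need not have a mean.
\end{abstract}

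\section{Introduction}

In a regression with jumps, inference usually rests on one limit theorem. The regression parameters behave as if the change-points were known, each change-point estimator behaves like the minimizer of a compound Poisson process, and all these estimators are asymptotically independent. Long samples often contain many jumps. It is then necessary to know how accurate the theorem is, and for how many jumps it remains true.

For least squares, the compound Poisson limit was obtained by Chan (1993) for one threshold and by Li and Ling (2012) for a fixed number of thresholds. Step functions with random design are treated by Seijo and Sen (2011) and Gr{\o}nneberg et al.\ (2026). These limit theorems have no error bound. Lu et al.\ (2017, Theorem 3) allow $K\to\infty$ for a two-stage estimator of a step function with Gaussian errors and fixed design. They approximate the probabilities of certain rectangles for the change-points, provided $K$ times the uniform error of the pilot levels tends to zero. That error is at least of order $(K/n)^{1/2}$, so the condition requires $K=o(n^{1/3})$.

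For maximum likelihood, see Hinkley (1970) and, with random design, Koul and Qian (2002). Jandhyala and Fotopoulos (2001) bound the distance to the limit for a single change between two known distributions, where there is no other parameter to estimate. Chigansky and Klebaner (2012) give a rate, in the L\'evy metric, for the compound Poisson approximation of sums that arise in threshold estimation.

For M-estimators, the joint limit is due to Koul et al.\ (2003) for two linear phases and to Ciuperca (2007, Theorem 3.2) for a nonlinear model with a fixed, known number of phases. Mukherjee et al.\ (2022) study the effect of heavy tails on the limit for one change-point.

This paper gives a sharp quantitative form of Ciuperca's theorem. Put $\Delta_n=\sum_k1/m_k$, where $m_k$ is the expected size of regime $k$. We prove that the total variation distance between the joint law of all the estimators and the product of their limit laws lies between two constant multiples of $\min(1,\sqrt{\Delta_n})$. The number of change-points is estimated and may diverge. To our knowledge, no error bound for this joint law was available even for $K=1$. We require more smoothness and more integrability of the regressors and of the score than Ciuperca (2007), and nonsmooth losses are not covered. On the other hand, Cauchy errors are allowed.

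The proof does not use weak convergence of the criterion. We bound the density of the estimator by the intensity of the local minima and apply an exponential tilt, as Skovgaard (1990) and Almudevar et al.\ (2000) did for regular models. Here the local minima must also satisfy random walk constraints at each jump. We show that the resulting upper bound has total mass $1+O(\Delta_n)$, so that it is an expansion of the law.

Section \ref{s2} contains the model and the assumptions. Section \ref{s3} gives the localization of the estimator and then the main theorem. The lemmas are proved in the Appendix.

\section{Notations and model}\label{s2}

Let $\Gamma\subset\R^d$ be compact and convex. For $K\ge1$, $\alpha_0,\dots,\alpha_K\in\Gamma$ and $-\infty=\tau_0<\tau_1<\dots<\tau_{K+1}=\infty$, put
$$f_\theta(x)=\sum_{k=0}^Kh_{\alpha_k}(x)\one_{\tau_k<x\le\tau_{k+1}}.$$
We observe $n$ independent copies of $(X,Y)$, where $Y=f_{\theta^0}(X)+\eps$. True values carry the superscript $0$. The regimes, the jumps and the expected sizes are
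$$J_k=(\tau_k^0,\tau_{k+1}^0],\qquad d_k=h_{\alpha_k^0}(\tau_k^0)-h_{\alpha_{k-1}^0}(\tau_k^0),\qquad m_k=n\PP(X\in J_k).$$
We also write
$$\mu_k=\min(m_{k-1},m_k),\qquad \Delta_n=\sum_{k=0}^K\frac1{m_k}\ \ge\ \frac{(K+1)^2}{n}.$$
The number $K$, the parameter $\theta^0$ and the law of $X$ may depend on $n$. The set $\Gamma$, the family $h$, the law of $\eps$ and the loss $\rho$ are fixed. The letters $c,C$ denote positive constants that depend neither on $n$ nor on $k$, and may change from line to line. All statements are for $n$ large enough.

The assumptions on the design and the errors are as follows.

\smallskip\noindent
{\bf (A1)} For some $\kappa>0$, $\min_km_k\ge n^\kappa$. The variable $X$ has a density $\varphi$, with $\varphi(\tau_k^0)>0$ for $1\le k\le K$. Writing $s=n\varphi(\tau_k^0)(x-\tau_k^0)$, we have $|\varphi(x)/\varphi(\tau_k^0)-1|\le C|s|/\mu_k$ for $|s|\le c\mu_k$.\\
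{\bf (A2)} $\eps$ has a positive $C^2$ density $p$, and $(\log p)''$ is bounded.\\
{\bf (A3)} $X$ and $\eps$ are independent.

\smallskip
For the regression function, with dots denoting derivatives in $\alpha$, we assume:

\smallskip\noindent
{\bf (B1)} $h_\alpha(x)$ is $C^3$ in $\alpha$. A function $H(x)\ge1$ bounds $h_\alpha(x)$ and these derivatives on $\Gamma$, and $\E[H(X)^r\mid X\in J_k]\le C_r$ for every $r$. The distance from $\alpha_k^0$ to the complement of $\Gamma$ is at least $c$.\\
{\bf (B2)} $|d_k|\ge c$. For $|s|\le c\mu_k$ and $\alpha\in\Gamma$, we have $H(x)\le C$ and
$$|h_\alpha(x)-h_\alpha(\tau_k^0)|+\|\dot h_\alpha(x)-\dot h_\alpha(\tau_k^0)\|\le C|s|/\mu_k .$$
{\bf (B3)} For each interval $J\subset J_k$ with $\PP(X\in J\mid X\in J_k)\ge1/4$ and each $\alpha\in\Gamma$,
$$\E\big[(h_\alpha(X)-h_{\alpha_k^0}(X))^2\one_{X\in J}\mid X\in J_k\big]\ge c\|\alpha-\alpha_k^0\|^2 .$$
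{\bf (B4)} $\|\dot h_{\alpha_{k-1}^0}(\tau_k^0)\|\ge c$ and $\|\dot h_{\alpha_k^0}(\tau_k^0)\|\ge c$. This is used only for the lower bound.

\smallskip
For the loss, with $\psi=\rho'$ and $\lambda(y)=\E\psi(\eps+y)$, we assume:

\smallskip\noindent
{\bf (C1)} $\rho$ is $C^6$, $0<\psi'\le C$, $|\rho^{(j)}|\le C\psi'$ for $3\le j\le6$, and $\lambda(0)=0$.\\
{\bf (C2)} The density of $\psi(\eps)$ at $y$ is at most $Ce^{-c|y|}$.

\medskip
To define the estimator, order the sample by the values of $X$. Divide it by $K'\ge0$ \emph{cuts} into nonempty \emph{pieces}, and give each piece a parameter in $\Gamma$. The M-estimator is any measurable minimizer, over $K'$, the cuts and the parameters, of
$$M_n(\theta)+\beta K',\qquad M_n(\theta)=\sum_{i=1}^n\rho(Y_i-f_\theta(X_i)),\qquad\beta=n^{\kappa/4}.$$
It has $\hat K$ cuts and parameters $\hat\alpha_k$, and $\hat\tau_k$ is the last design point before the $k$th cut. If $K$ is known, one may instead minimize $M_n$ with $K'=K$. All results hold for both versions. The normalized estimators are
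$$\hat U_k=(m_kV_k)^{1/2}(\hat\alpha_k-\alpha_k^0),\qquad \hat T_k=n\varphi(\tau_k^0)(\hat\tau_k-\tau_k^0),$$
where
$$V_k=\frac{\lambda'(0)^2}{\E\psi^2(\eps)}\,\E\big[\dot h_{\alpha_k^0}(X)\dot h_{\alpha_k^0}(X)^\top\mid X\in J_k\big].$$
By (B1) and (B3), the eigenvalues of $V_k$ lie in $[c,C]$. When $\hat K\ne K$, the vectors $\hat U$ and $\hat T$ take an extra, isolated value.

We now describe the limit. Let $(W_k(t))_{t\in\mathbb Z}$ be a two-sided random walk with $W_k(0)=0$. Its steps away from $0$ are distributed as $\rho(\eps+d_k)-\rho(\eps)$ on the right and as $\rho(\eps-d_k)-\rho(\eps)$ on the left. They have densities and positive means, so $W_k$ has a unique minimizer $t_k^*$, whose law we call $\pi_k$. Let $\dots<\zeta_k(0)<0<\zeta_k(1)<\cdots$ be the points of a Poisson process of rate one. The process equal to $W_k(t)$ on $[\zeta_k(t),\zeta_k(t+1))$ is a two-sided compound Poisson process, with smallest minimizer
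$$\Pi_k=\zeta_k(t_k^*).$$
Let $U_0,\dots,U_K$ be standard Gaussian vectors in $\R^d$. All the $U_k$, $W_k$, $\zeta_k$ are independent of one another and of the sample. We write $\TV(\xi,\xi')=\sup_E|\PP(\xi\in E)-\PP(\xi'\in E)|$.

\medskip
{\bf Remark.} Conditions (A2), (C1), (C2) hold for least squares with normal or logistic errors, for the logistic likelihood, and for $\psi=\arctan$ with Cauchy errors. Suppose that the jumps are bounded away from zero, that the true parameters stay away from the boundary of $\Gamma$, and that $m_k\ge n^\kappa$. Then the other conditions hold in each of the following cases:
\begin{itemize}
\item a fixed piecewise polynomial model with normal design;
\item any number of regimes, $X$ uniform on $[0,1]$, $d=1$ and a smooth $h$ with $\dot h\ge c$, which includes step functions;
\item any number of regimes, of lengths in $[c,C]$, with $X$ uniform on $[0,K+1]$ and $h_\alpha$ a trigonometric polynomial with coefficient vector $\alpha$.
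\end{itemize}
Condition (B3) excludes degenerating information, such as unknown slopes on regimes whose lengths tend to zero.

\section{Asymptotic properties}\label{s3}

We first fix the notation used in all proofs. Multiplying $\rho$ by a constant changes neither $V_k$ nor $\Pi_k$, and the proofs use only the order of $\beta$. We may therefore assume that $\E\psi^2(\eps)=\E\psi'(\eps)=\sigma^2$.

Let $x_1<\dots<x_n$ be the ordered design and $H_n=\max_iH(x_i)$. The errors, relabelled accordingly, are i.i.d.\ given the design, and $\PP_x$ denotes this conditional probability. Put
$$j_k=\#\{i:x_i\le\tau_k^0\},\qquad I_k=(j_k,j_{k+1}],\qquad s_k(t)=n\varphi(\tau_k^0)(x_{j_k+t}-\tau_k^0),$$
with $s_k(t)=\infty$ if the index is out of range. Define the integer $\hat t_k$ by $\hat T_k=s_k(\hat t_k)$.

The letter $q$ denotes an absolute exponent, which may increase finitely many times. Let $\ell=\lfloor n^{\kappa_0}\rfloor$ and $L=\ell^2$, with $\kappa_0>0$ so small that $\ell^q=o(n^{\kappa/10})$ for every exponent $q$ that occurs. Let $\cB$ be the set of $(u,t)\in(\R^d)^{K+1}\times\mathbb Z^K$ with $\|u_k\|<\ell$ and $|t_k|\le\ell$ for all $k$. We set $t_0=t_{K+1}=0$, $\eta_k=m_k^{-1/2}$, $I_k(t)=(j_k+t_k,j_{k+1}+t_{k+1}]$ and
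$$b_{k,i}(u_k)=f_{\theta^0}(x_i)-h_{\alpha_k^0+\eta_kV_k^{-1/2}u_k}(x_i),\qquad
M_{k,t}(u_k)=\sum_{i\in I_k(t)}\rho\big(\eps_i+b_{k,i}(u_k)\big).$$
A point $(u,t)\in\cB$ is called \emph{stationary} if:
\begin{itemize}
\item for each $k$, $\nabla M_{k,t}(u_k)=0$ and $\nabla^2M_{k,t}(u_k)$ is positive definite;
\item moving one cut by at most $L$ places, with $u$ fixed, does not decrease $\sum_kM_{k,t}(u_k)$.
\end{itemize}
Finally, let $z_k=V_k^{-1/2}\dot h_{\alpha_k^0}$ and $Z_k=V_k^{-1/2}\ddot h_{\alpha_k^0}V_k^{-1/2}$, so that $\sigma^2\E[z_kz_k^\top(X)\mid X\in J_k]=\mathrm{Id}$. The first order changes of the two fitted values at $\tau_k^0$ are
$$y_k^-=\eta_{k-1}\,z_{k-1}(\tau_k^0)\cdot u_{k-1},\qquad y_k^+=\eta_k\,z_k(\tau_k^0)\cdot u_k .$$

\subsection{Consistency and rate of convergence}

The first theorem localizes all the estimators at once. It uses the usual splitting and merging comparisons for a penalized criterion; see Yao (1988), and Fearnhead and Rigaill (2019) for robust losses. The set $\cG$ of regular designs is defined in Lemma \ref{ldesign}, and $\PP(\cG)\ge1-C/n$.

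\begin{theorem}\label{th1}
Assume (A1)--(A3), (B1)--(B3), (C1) and (C2). For every design in $\cG$, with $\PP_x$-probability at least $1-C/n$, we have $\hat K=K$,
$$\max_k\|\hat U_k\|^2+\max_k|\hat t_k|\le CH_n^5\log n,$$
and $(\hat U,\hat t)$ is stationary.
\end{theorem}

\pf{Theorem \ref{th1}} For an interval $I$ of indices, put
$$\cD(I,\alpha)=\sum_{i\in I}\big[\rho(Y_i-h_\alpha(x_i))-\rho(\eps_i)\big],\qquad \cE(I,\alpha)=\sum_{i\in I}\big(h_\alpha(x_i)-f_{\theta^0}(x_i)\big)^2 .$$
We work on the event of Lemma \ref{lerr}, on which, with $r_n=CH_n^3\log n$,
\begin{equation}\label{basic}
c\,\cE(I,\alpha)/H_n-r_n\le\cD(I,\alpha)\le C\cE(I,\alpha)+r_n\qquad\text{for all }I,\alpha .
\end{equation}
Let $m=\min_km_k$. On $\cG$ we have $H_nr_n=o(\beta)$ and $H_n\beta=o(\sqrt m)$.

$\bullet$ Suppose that a fitted piece $I$, with parameter $\alpha$, meets $r+1$ regimes. Splitting it at the true cuts and using the true parameters shows that $\cD(I,\alpha)\le r\beta$. Hence $\cE(I,\alpha)\le CH_n(r+1)\beta$. By (B2), $\|\alpha_k^0-\alpha_{k-1}^0\|\ge c$. So, by Lemma \ref{ldesign}(d), two adjacent regimes contribute at least $cm$ to $\cE(I,\alpha)$ if $I$ contains a third of each. For $r\ge3$ there are at least $(r+1)/5$ disjoint such pairs, which is impossible. Therefore every piece satisfies $\cE(I,\alpha)\le CH_n\beta$, and none contains a third of two regimes.

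Two consecutive pieces cannot lie in one regime. Indeed, merging them and using the true parameter would change the penalized criterion by at most $2r_n-\beta<0$. Thus $I_k$ meets at most three pieces. One of them, $\tilde I_k$, with parameter $\tilde\alpha_k$, contains a third of $I_k$. These pieces are distinct, and $m_k\|\tilde\alpha_k-\alpha_k^0\|^2\le CH_n\beta$.

$\bullet$ By (B2) and Lemma \ref{ldesign}(c),
\begin{equation}\label{gap}
|h_{\tilde\alpha_k}-f_{\theta^0}|\ge c\quad\text{at the first $\lfloor\sqrt m\rfloor$ design points beyond either end of $I_k$.}
\end{equation}
Hence $|\tilde I_k\setminus I_k|\le CH_n\beta$. Comparing $\tilde\alpha_k$ with $\alpha_k^0$ on $\tilde I_k$, and using $\max_i|\psi(\eps_i)|\le C\log n$, we get
$$\cD(\tilde I_k\cap I_k,\tilde\alpha_k)\le CH_n\beta\cdot H_n(H_n+\log n)\|\tilde\alpha_k-\alpha_k^0\|=o(1),$$
because $\beta^{3/2}m^{-1/2}\le Cn^{-\kappa/8}$. By (\ref{basic}) and Lemma \ref{ldesign}(b),(d),
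\begin{equation}\label{par}
m_k\|\tilde\alpha_k-\alpha_k^0\|^2\le CH_nr_n,\qquad \cE(I_k,\tilde\alpha_k)\le CH_nr_n .
\end{equation}

$\bullet$ Suppose that $e\ge0$ pieces lie between $\tilde I_{k-1}$ and $\tilde I_k$. Delete them, and let $\tilde I_{k-1}$ and $\tilde I_k$ meet at $j_k$. On the indices that change piece, the old fit consists of at most $e+2$ intervals; call its total squared error $\cE_{\rm old}$. The new fit uses $\tilde\alpha_{k-1}$ inside $I_{k-1}$ and $\tilde\alpha_k$ inside $I_k$. Minimality, (\ref{basic}) and (\ref{par}) give
$$c\,\cE_{\rm old}/H_n-(e+2)r_n+e\beta\le CH_nr_n .$$
So $e=0$ and $\cE_{\rm old}\le CH_n^2r_n$. The same comparison excludes pieces before $\tilde I_0$ or after $\tilde I_K$. Thus $\hat K=K$, and (\ref{gap}) gives $|\hat t_k|\le CH_n^2r_n$. With (\ref{par}), this is the stated bound.

Since $H_n\le\ell^{1/6}$, the point $(\hat U,\hat t)$ lies in $\cB$, and each $\hat\alpha_k$ is interior to $\Gamma$. Stationarity follows from minimality and Lemma \ref{lerr}. Finally, every penalized minimizer has $K$ cuts on our event, so the minimizers of $M_n$ with $K'=K$ are penalized minimizers.\fin

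\subsection{Asymptotic distributions}

The main result gives the exact order of the error in the joint limit theorem.

\begin{theorem}\label{th2}
Assume (A1)--(A3), (B1)--(B3), (C1) and (C2). Then
\begin{equation}\label{upper}
\TV\big((\hat U,\hat T),(U,\Pi)\big)\le C\sqrt{\Delta_n},\qquad \TV(\hat T,\Pi)\le C\Delta_n .
\end{equation}
If (B4) also holds, then
\begin{equation}\label{lower}
\TV\big((\hat U,\hat T),(U,\Pi)\big)\ge c\min\big(1,\sqrt{\Delta_n}\big).
\end{equation}
In that case the joint distance tends to zero if and only if $\Delta_n\to0$. If moreover $\min_km_k\ge cn/K$, it has the exact order $\min(1,K/\sqrt n)$.
\end{theorem}

\pf{Theorem \ref{th2}} In Steps 1 and 2 the design is a fixed element of $\cG$, and $D_k$ are the numbers of Lemma \ref{ldesign}. With the convention $1/\mu_0=1/\mu_{K+1}=0$, put
$$\delta_k=1/\mu_k+1/\mu_{k+1},\qquad B_k=D_k+\|u_k\|+|t_k|+|t_{k+1}| .$$
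Then $\eta_k^2\le\delta_k$, $\sum_k\delta_k\le4\Delta_n$, and $B_k\le4\ell$ on $\cB$.

\medskip\noindent{\it Step 1. An upper bound for the conditional law.}
Let $(u,t)\in\cB$. Let $A_k^+$ be the event that each move of the $k$th cut by $1,\dots,L$ places to the right changes the criterion by more than $-1/n$. Define $A_k^-$ likewise for moves to the left, and let $A=A(u,t)$ be the intersection of these $2K$ events. They depend on disjoint blocks of $L$ errors, and each block lies inside one piece.

For $i\in I_k(t)$ put
$$v_i=\tr\nabla^2b_{k,i}-u_k\cdot\nabla b_{k,i},\qquad w_i=\|\nabla b_{k,i}\|^2,$$
all evaluated at $u_k$. Then
\begin{equation}\label{ident}
\tr\nabla^2M_{k,t}-u_k\cdot\nabla M_{k,t}=\sum_{i\in I_k(t)}\big[v_i\psi(\eps_i+b_{k,i})+w_i\psi'(\eps_i+b_{k,i})\big].
\end{equation}
Let $\Lambda(b,v,w)=\log\E\exp\{v\psi(\eps+b)+w\psi'(\eps+b)\}$ and $\Lambda_i=\Lambda(b_{k,i},v_i,w_i)$. Let $\tP$ be the law under which the $\eps_i$ are independent with densities
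$$p(e)\exp\{v_i\psi(e+b_{k,i})+w_i\psi'(e+b_{k,i})-\Lambda_i\}.$$
Under $\tP(\cdot\mid A)$ the vectors $\nabla M_{k,t}(u_k)$ are independent. Let $\Phi_k$ be the supremum of the density of the $k$th one.

Fix $t$ and an open set $O$ with $O\times\{t\}\subset\cB$. Let $F(u)=(\nabla M_{k,t}(u_k))_k$, and let $\mathcal C_r$ be the product of $K+1$ balls of radius $r$ centred at $0$. If $(u^*,t)$ is stationary for some $u^*\in O$, then
$$1\le\liminf_{r\to0}\frac1{|\mathcal C_r|}\int_O\one_{F(u)\in\mathcal C_r}\one_{A(u,t)}\prod_{k=0}^K\exp\{\tr\nabla^2M_{k,t}-d-u_k\cdot\nabla M_{k,t}\}\,du .$$
To see this, note that in a neighbourhood of $u^*$ the map $F$ is a diffeomorphism, the Hessians are positive definite and $A(u,t)$ holds. If the product is replaced by $\prod_k\det\nabla^2M_{k,t}$, this neighbourhood contributes exactly $1$ for small $r$. Now $\det\Sigma\le e^{\tr\Sigma-d}$ for positive definite $\Sigma$, and $u\cdot F(u)\to0$ uniformly on $\{F\in\mathcal C_r\}$.

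Take expectations, and use Fatou's lemma and (\ref{ident}). The $\PP_x$-probability that $O\times\{t\}$ contains a stationary point is at most
$$\int_O\ \prod_{k=0}^K\Big(\Phi_k\exp\Big\{\sum_{i\in I_k(t)}\Lambda_i-d\Big\}\Big)\prod_{k=1}^K\tP(A_k^-)\tP(A_k^+)\,du .$$
Lemmas \ref{lpiece} and \ref{lcut} bound the two products. By outer regularity, the conditional law of $(\hat U,\hat t)$, restricted to the event of stationarity, is therefore dominated by the measure
\begin{equation}\label{dom}
\bar Q(du,t)=\one_{\cB}\,e^{R+S}\,\PP(U\in du)\prod_{k=1}^K\big\{\pi_k(t_k)+CD_k\mu_k^{-1}e^{-c|t_k|}\big\}.
\end{equation}
Here $S=C\sum_k\delta_kB_k^q$ and $R=R_1+R_2$, with
\begin{align*}
R_1&=\sum_{k=0}^K\eta_kP_k(u_k)+\sum_{k=1}^K\big[y_k^-g_k^-(t_k)+y_k^+g_k^+(t_k)\big],\\
R_2&=\frac12\sum_{k=0}^K\eta_k\big(\tr E_k-u_k^\top E_ku_k\big).
\end{align*}
In the notation of the two lemmas, for $|t|\le\ell$,
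\begin{equation}\label{g}
g_k^-(t)=\tilde g_k^-(t)+\lambda(d_k)\,t_+,\qquad g_k^+(t)=\tilde g_k^+(t)+\lambda(-d_k)(-t)_+ ,
\end{equation}
and we set $g_k^\pm(t)=0$ for $|t|>\ell$. The function $R_1$ is odd in $u$ and does not depend on the design. The function $R_2$ is even in $u$.

\medskip\noindent{\it Step 2. The bound is an expansion.}
Let $Q$ be the law of $(U,t^*)$. Collecting the terms that contain $u_k$, write $R=\sum_k\eta_kr_k(u_k,t_k,t_{k+1})$. Then $|r_k|\le CB_k^q$, and $r_k$ has Gaussian mean zero in $u_k$ for every $t$. Put $\Delta_x=\sum_k\delta_kD_k^{2q}\ge1/n$. The $\pi_k$ have uniformly exponential tails by Lemma \ref{lcut}, so
\begin{equation}\label{R2}
\int R\,dQ=0,\qquad\int R^2dQ\le C\Delta_x,\qquad\int R_1^2\,dQ\le C\Delta_n .
\end{equation}

We compute the mass of $\bar Q$. On $\cB$ the $k$th exponent $\eta_kr_k+C\delta_kB_k^q$ is $o(1)$. We have $e^y\le1+y+y^2$ for $|y|\le1$, and the right side is positive for all $y$. So, for fixed $t$, the integral in $u_k$ is at most
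$$\exp\big\{C\delta_k(D_k^{2q}+|t_k|^{2q}+|t_{k+1}|^{2q})\big\}.$$
The sum over $t$ now factorizes, and each exponent is again $o(1)$. Hence $\bar Q$ has mass at most $e^{C\Delta_x}$.

Let $\iota$ be the $\PP_x$-probability that $(\hat U,\hat t)$ is not stationary, and suppose $\Delta_x\le1$. Since $Q(\cB^c)\le Cne^{-c\ell}$, we have $\int_{\cB^c}|1+R|\,dQ\le C/n$. The measure $\bar Q-\one_\cB(1+R)Q$ is nonnegative, because $e^{R+S}\ge1+R$. Its mass is at most $C\Delta_x$. Applying the domination to a set and to its complement, we obtain
\begin{equation}\label{exp}
\sup_E\Big|\PP_x\big((\hat U,\hat t)\in E\big)-\int_E(1+R)\,dQ\Big|\le\iota+C\Delta_x .
\end{equation}
For $\Delta_x>1$ this follows directly from (\ref{R2}). The argument applies to any random point in place of $(\hat U,\hat t)$, with its own $\iota$.

\medskip\noindent{\it Step 3. The upper bounds.}
By Theorem \ref{th1}, $\iota\le C/n$. By (\ref{R2}) and (\ref{exp}), the conditional law of $(\hat U,\hat t)$ is within $C\sqrt{\Delta_x}$ of $Q$. The conditional law of $\hat t$ is within $C\Delta_x$ of the law of $t^*$, since $R$ integrates to zero in $u$. Apply the map $t\mapsto s(t)=(s_k(t_k))_k$ and average over the design. Lemma \ref{ldesign} gives $\E[\Delta_x\one_\cG]\le C\Delta_n$, and Lemma \ref{lpois} replaces $s(t^*)$ by $\Pi$ at a cost $C\Delta_n$. This proves (\ref{upper}), which is trivial for $\Delta_n>1$.

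\medskip\noindent{\it Step 4. The lower bound for small $\Delta_n$.}
One of the sums $\sum_{k=1}^K1/m_k$ and $\sum_{k=1}^{K}1/m_{k-1}$ is at least $\Delta_n/2$. We treat the first case. For the second, replace the superscripts $+$ by $-$ below. Let $\mathcal K\subset\{1,\dots,K\}$ satisfy $\sum_{k\in\mathcal K}1/m_k\ge\Delta_n/2$. With the functions $\chi_k^+$ of Lemma \ref{ltest}, put
$$N(u,s)=\Delta_n^{-1/2}\sum_{k\in\mathcal K}y_k^+\chi_k^+(s_k).$$
We use the test function $\sin(aN)$, for a small constant $a>0$, and give it the value $0$ at the isolated point. It is odd in $u$. So it has mean zero at $(U,\Pi)$, and the terms $1$ and $R_2$ in (\ref{exp}) contribute nothing to its mean at $(\hat U,\hat T)$. Therefore
\begin{equation}\label{test}
\E\sin\big(aN(\hat U,\hat T)\big)=\E\big[R_1(U,t^*)\sin(aN(U,\Pi))\big]+O\big(\Delta_n+\E[\iota\one_\cG]\big).
\end{equation}
Here we removed $\one_\cG$ and replaced $s(t^*)$ by $\Pi$. By Cauchy--Schwarz, (\ref{R2}) and Lemma \ref{lpois}, this costs at most $C\sqrt{\Delta_n}\cdot\sqrt{\Delta_n}$.

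The $y_k^+$ and the $\chi_k^+(\Pi_k)$ are centred and independent. So in $\E[R_1N]$ only the terms $y_k^+g_k^+(t_k^*)$ of $R_1$ contribute. By (B4) and Lemma \ref{ltest},
$$\E[R_1N]=\Delta_n^{-1/2}\sum_{k\in\mathcal K}\frac{\|z_k(\tau_k^0)\|^2}{m_k}\,\E\big[g_k^+(t_k^*)\chi_k^+(\Pi_k)\big]\ge c\sqrt{\Delta_n}.$$
Given $\Pi$, the variable $N$ is centred Gaussian with bounded variance, so $\E|R_1N^3|\le C\sqrt{\Delta_n}$. Since $|\sin y-y|\le|y|^3/6$, we can fix $a$ so that the main term in (\ref{test}) is at least $c\sqrt{\Delta_n}$. This proves (\ref{lower}) when $\Delta_n\le c_0$, for a small enough constant $c_0$.

\medskip\noindent{\it Step 5. The lower bound for $\Delta_n>c_0$.}
Let $K'<K$ be the largest integer with $\Delta'=\sum_{k\le K'}1/m_k\le c_0$. As $m_k\ge n^\kappa$, we have $\Delta'\ge c_0/2$ and $\sum_{k=1}^{K'-1}1/m_k\ge\Delta'/2$. Steps 1, 2 and 4 apply, with the same constants, to the observations $i\le j_{K'+1}$, with $K'$ and $\Delta'$ in place of $K$ and $\Delta_n$. We construct a random point for this shorter sample.

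Work on the event of Theorem \ref{th1}. Keep $\hat U_0,\dots,\hat U_{K'-1}$ and $\hat t_1,\dots,\hat t_{K'}$, and refit the last parameter by minimizing the criterion on $(j_{K'}+\hat t_{K'},j_{K'+1}]$. By (\ref{basic}) and Lemma \ref{ldesign}(d), its normalized value has squared norm at most $CH_n(\ell+r_n)<\ell^2$. So the new point satisfies all the conditions of stationarity, except possibly those at cut $K'$.

The conditions at that cut concern the signs of sums of
$$\rho(\eps_i+b_{K'-1,i})-\rho(\eps_i+b_{K',i})$$
over intervals within $2L$ places of $j_{K'}$. Replace the pair $(b_{K'-1,i},b_{K',i})$ by $(d_{K'},0)$ for $i>j_{K'}$, and by $(0,-d_{K'})$ for $i\le j_{K'}$. By (B2) and Lemmas \ref{ldesign} and \ref{lerr}, this changes each sum by at most $n^{-\kappa/3}$, uniformly on $\cB$. There are at most $CL^2$ modified sums. They do not depend on $u$, and they have bounded densities by (C1) and (C2). So, with probability $1-o(1)$, no sign depends on $u$. The new point is then stationary, and hence $\iota=o(1)$.

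Apply Step 4 to this point with $\mathcal K=\{1,\dots,K'-1\}$. The test function involves only coordinates of the original estimator. The distance in (\ref{lower}) is thus at least $c\sqrt{\Delta'}-C\Delta'-o(1)$, which is bounded below if $c_0$ is small enough.\fin

{\bf Remarks.} {\bf 1.} For a fixed model, $\Delta_n$ is a constant multiple of $1/n$. After rescaling, $(U,\Pi)$ is the limit in Theorem 3.2 of Ciuperca (2007). Under our assumptions that convergence therefore holds in total variation at the exact rate $n^{-1/2}$, and at rate $O(n^{-1})$ for the change-points.\\
{\bf 2.} The bounds (\ref{upper}) control the coverage error of every region built from the limit law, whatever its shape and dimension.\\
{\bf 3.} The test in Step 4 measures the correlation between a change-point estimator and the parameter estimator of an adjacent regime. This correlation is present even for least squares in a Gaussian step model, where the level estimators would be exactly Gaussian given the design if the change-points were known.\\
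{\bf 4.} We do not claim that the second bound in (\ref{upper}) is sharp in $K$.

\section{Appendix: Lemmas}

The assumptions of Theorem \ref{th1} are in force. The first three lemmas concern the design and the concentration of the criterion.

\begin{lemma}\label{ldesign}
There are a set $\cG$ of designs with $\PP(\cG)\ge1-C/n$, and functions $D_k\ge1$ of the design with $\E[D_k^r\one_\cG]\le C_r$ for all $r$, such that on $\cG$, for all $k$:

(a) $H_n\le\ell^{1/6}$ and $D_k\le\ell$;

(b) $|\sum_{i\in I_k}g(x_i)-m_k\E[g(X)\mid X\in J_k]|\le D_k\sqrt{m_k}$ when $g=H^4$ or $g$ is a monomial of degree $0$ to $3$ in the entries of $z_k$ and $Z_k$;

(c) $|s_k(t)|\le\min(D_{k-1},D_k)(1+|t|)$ for $|t|\le\sqrt{\mu_k}$;

(d) $\cE(I,\alpha)\ge cm_k\|\alpha-\alpha_k^0\|^2$ for all $\alpha\in\Gamma$ and all intervals $I\subset I_k$ with $|I|\ge|I_k|/3$.
\end{lemma}

\pf{Lemma \ref{ldesign}} Take the smallest $D_k\ge1$ for which (b) and (c) hold. By Rosenthal's inequality and (B1), the deviations in (b), divided by $\sqrt{m_k}$, have bounded moments of every order.

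Let $4\le y\le\ell$ and $|t|\le\sqrt{\mu_k}$. By (A1), the inequality $|s_k(t)|>y(1+|t|)$ forces a binomial variable with mean at least $y(1+|t|)/2$ to be at most $|t|$. This has probability at most $e^{-cy(1+|t|)}$. Summing over $t$ gives the moment bounds on $\{D_k\le\ell\}$. Markov's inequality with a high moment and a union bound then give (a).

For (d), write $h_\alpha-h_{\alpha_k^0}=\|\alpha-\alpha_k^0\|\,g_{v,\alpha}$, where $v$ is the direction of $\alpha-\alpha_k^0$ and
$$g_{v,\alpha}=v\cdot\int_0^1\dot h_{\alpha_k^0+r(\alpha-\alpha_k^0)}\,dr .$$
By (B1), condition (B3) remains true, with half the constant, after inserting $\one_{H\le C_0}$ for a large constant $C_0$. The functions $g_{v,\alpha}^2\one_{H\le C_0}$ are uniformly bounded and Lipschitz in $(v,\alpha)$. Divide $J_k$ into $100$ intervals of equal probability. By Bernstein's inequality on a $1/n$-net of $(v,\alpha)$, with probability $1-C/n$ all the counts and all the sums of these functions over these intervals are within $o(m_k)$ of their means. Then $I$ covers $25$ consecutive intervals, and (d) follows.\fin

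\begin{lemma}\label{lerr}
For a design in $\cG$, the following hold with $\PP_x$-probability at least $1-C/n$: $\max_i|\psi(\eps_i)|\le C\log n$; the inequalities (\ref{basic}); and $\nabla^2M_{k,t}(u_k)\ge\mathrm{Id}/2$ for all $k$ and all $(u,t)\in\cB$.
\end{lemma}

\pf{Lemma \ref{lerr}} The first claim follows from (C2). For $|b|\le2H_n$, the variable $\rho(\eps+b)-\rho(\eps)$ has mean $\int_0^b\lambda\in[cb^2/H_n,Cb^2]$. Its absolute value is at most $|b|(|\psi(\eps)|+CH_n)$. For fixed $I$ and $\alpha$, Bernstein's inequality thus bounds the deviation of $\cD(I,\alpha)$ from its mean by
$$C\big(H_n\sqrt{\cE(I,\alpha)\log n}+H_n^2\log n\big),$$
outside an event whose probability is any prescribed negative power of $n$. When the first claim holds, $\cD$ and $\cE$ are $n^2$-Lipschitz in $\alpha$. A union bound over $I$ and over an $n^{-2}$-net of $\Gamma$ gives (\ref{basic}).

When the first claim holds we also have, uniformly on $\cB$,
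$$\nabla^2M_{k,t}(u_k)=\eta_k^2\sum_{i\in I_k}\big[\psi'(\eps_i)z_kz_k^\top(x_i)-\psi(\eps_i)Z_k(x_i)\big]+O(\eta_k\ell^q).$$
By Bernstein's inequality and Lemma \ref{ldesign}(a),(b), the right side is $\mathrm{Id}+o(1)$ for all $k$, with probability $1-C/n$.\fin

\begin{lemma}\label{lpois}
$\TV\big((t^*,s(t^*)),(t^*,\Pi)\big)\le C\sum_{k=1}^K1/\mu_k$. The same holds for the first $K'$ coordinates, with the sum over $k\le K'$.
\end{lemma}

\pf{Lemma \ref{lpois}} Fix $t$ with all $|t_k|\le\ell$. Let $r_k=t_k$ if $t_k\ge1$ and $r_k=1-t_k$ otherwise. Then $|\zeta_k(t_k)|$ has the Gamma law with shape $r_k$. By Lemma \ref{ldesign}, $s(t)$ lies in the region $\{\max_k|s_k|\le2\ell^2\}$ with probability $1-C/n$.

For $s$ in this region, let $v_k/n$ be the probability of the interval between $\tau_k^0$ and the point with local coordinate $s_k$. These intervals are disjoint. By (A1), both $v_k/|s_k|$ and $|dv_k/ds_k|$ are $1+O(|s_k|/\mu_k)$. With $r=\sum r_k$ and $v=\sum v_k$, the density of $s(t)$ on the appropriate orthant is
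$$\frac{n!}{(n-r)!\,n^r}\Big(1-\frac vn\Big)^{n-r}\prod_k\frac{v_k^{r_k-1}}{(r_k-1)!}\Big|\frac{dv_k}{ds_k}\Big| .$$
Its ratio to the density of $(\zeta_k(t_k))_k$ is at most
$$\exp\Big\{\frac{vr}n+C\sum_k\frac{r_k|s_k|+s_k^2}{\mu_k}\Big\}\le\prod_k\exp\Big\{C\,\frac{r_k^2+s_k^2}{\mu_k}\Big\},$$
by Cauchy--Schwarz and $\sum\mu_k\le n$. Each exponent on the right is $o(1)$. Integrating against the Gamma laws bounds the distance, for this $t$, by $C/n+\exp(C\sum r_k^2/\mu_k)-1$. As the distance is at most one, it is at most $C\sum r_k^2/\mu_k$. Now average over $t^*$, whose coordinates have exponential tails by Chernoff's bound.\fin

The next lemma shows that conditioning a random walk to stay positive has little effect beyond its first steps. It is the reason why no power of $L$ appears in Theorem \ref{th2}. We write $\|\cdot\|_j$ for the $L^j$ norm.

\begin{lemma}\label{lwalk}
Let $0\le t\le\ell$ be an integer and $a\ge0$. Let $\xi_1,\xi_2,\dots$ be independent, with densities at most $Ce^{-c|y|}$, with $\PP(\xi_i>c)\ge c$, and with $\E\xi_i\ge c$ for $i>t$. Let $A_j$ be the event that the first $j$ partial sums exceed $-a$. Then
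$$\PP(A_j)\ge e^{-C(1+t)},\qquad\PP(A_{j-1}\setminus A_j)\le e^{Ct-cj}.$$
Let $(N_j)$ be a centred martingale for a filtration to which $(\xi_j)$ is adapted. If $\|N_j\|_j\le\delta j^q$ for $2\le j\le L$, then $|\E[N_L\mid A_L]|\le C\delta(1+t)^q$.
\end{lemma}

\pf{Lemma \ref{lwalk}} For a small constant $\vartheta>0$, we have $\E e^{-\vartheta\xi_i}\le e^{-c}$ for $i>t$ and $\E e^{-\vartheta\xi_i}\le e^C$ for $i\le t$. This gives the second bound. For the first, require the first $t+1$ steps to exceed $c$. By the maximal inequality for the exponential supermartingale, the later steps never lose $c$ in total, with probability at least $1-e^{-\vartheta c}$.

Consequently there is an integer $j_0=C_1(1+t)\in[2,L]$ such that $\PP(A_{j-1}\setminus A_j)^{1/2}\le e^{-cj}\PP(A_L)$ for $j>j_0$. In particular $\PP(A_{j_0})\le C\PP(A_L)$. By the martingale property,
$$\E[N_L\one_{A_L}]=\E[N_{j_0}\one_{A_{j_0}}]-\sum_{j_0<j\le L}\E[N_j\one_{A_{j-1}\setminus A_j}].$$
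By H\"older's inequality, the first term is bounded by $\delta j_0^q\PP(A_{j_0})^{1-1/j_0}\le C\delta j_0^q\PP(A_L)$. The $j$th term of the sum is bounded by $\delta j^qe^{-cj}\PP(A_L)$.\fin

In the next two lemmas the design is in $\cG$, $(u,t)\in\cB$, and the notation is that of Step 1. ``Nonrandom'' means independent of the design.

\begin{lemma}\label{lcut}
We have $\pi_k(t)\le Ce^{-c|t|}$ for all $t$, and $\pi_k(t)\ge e^{-C(1+|t|)}$ for $|t|\le\ell$. There are nonrandom functions $\tilde g_k^\pm$, with $|\tilde g_k^\pm(t)|\le C(1+|t|)^2$, such that
\begin{multline*}
\tP(A_k^-)\tP(A_k^+)\le\big\{\pi_k(t_k)+CD_k\mu_k^{-1}e^{-c|t_k|}\big\}\\
\times\exp\big\{y_k^-\tilde g_k^-(t_k)+y_k^+\tilde g_k^+(t_k)+C\mu_k^{-1}(B_{k-1}+B_k)^q\big\}.
\end{multline*}
\end{lemma}

\pf{Lemma \ref{lcut}} Write $t=t_k$, $\mu=\mu_k$, $B=B_{k-1}+B_k$, $\varsigma=\operatorname{sign}d_k$ and
$$\Psi_{a,b}(e)=\int_0^1\psi\big(e+ra+(1-r)b\big)\,dr,$$
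so that $\rho(e+a)-\rho(e+b)=(a-b)\Psi_{a,b}(e)$. Fix a side $\pm$, and renumber its $L$ observations outwards from the cut. Let $a_i$ and $b_i$ be the corresponding values of $b_{k-1,\cdot}(u_{k-1})$ and $b_{k,\cdot}(u_k)$. Moving the cut by $j$ places changes the criterion by
$$\sum_{i\le j}|a_i-b_i|\,\xi_i,\qquad\xi_i=\pm\varsigma\,\Psi_{a_i,b_i}(\eps_i).$$
Let $(a_i^0,b_i^0)$ be $(d_k,0)$ for an observation of $I_k$, and $(0,-d_k)$ for an observation of $I_{k-1}$. Define $\xi_i^0$ with these values. Then $(a_i,b_i)=(a_i^0,b_i^0)+o(1)$.

Put $\nu_+=(-t)_+$ and $\nu_-=t_+$. The first $\nu_\pm$ variables $\xi_i^0$ have means at most $-c$, and the others have means at least $c$. By (C1), a bounded shift of the argument changes $\psi'$ by a bounded factor and $\psi$ by a bounded amount. With (A2) and (C2), this shows that the $\xi_i^0$ satisfy the hypotheses of Lemma \ref{lwalk}. The tilt parameters are $o(1)$, so the same facts hold for the $\xi_i$ and the $|a_i-b_i|\xi_i$ under $\tP$.

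Let $A^0$ be the event that the first $L$ partial sums of the $\xi_i^0$ are positive. Let $\pi^\pm$ be the probability that all partial sums are positive when the sequence is continued indefinitely. As in Hinkley (1970), $\pi_k(t)=\pi^+\pi^-$. Chernoff's bound and Lemma \ref{lwalk} give
\begin{equation}\label{pis}
e^{-C(1+|t|)}\le\pi^\pm\le e^{-c\nu_\pm},\qquad\PP(A^0)\le\pi^\pm(1+1/n).
\end{equation}
The upper bound on $\pi^\pm$ holds for every $t$. This proves the claims on $\pi_k$.

$\bullet$ \emph{Removing the weights.} Let $A'$ be the event that the first $L$ partial sums of the $\xi_i$ are positive. Put $\omega_i=|a_i-b_i|/|a_1-b_1|$. By (B2) and Lemma \ref{ldesign}(c), $|\omega_i-1|\le CD_k(i+|t|)/\mu$. Let
$$\Xi=\max_{1\le j\le L}\Big(-\sum_{i=2}^j\xi_i\Big),\qquad\Xi'=\max_{1\le j\le L}\Big(-\sum_{i=2}^j\omega_i\xi_i\Big)\ge0 .$$
On $A_k^\pm\setminus A'$ we have $\Xi'-C/n<\xi_1\le\Xi$. Integrating in $\xi_1$ gives
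$$\tP(A_k^\pm\setminus A')\le C\,\widetilde\E\big[\big((\Xi-\Xi')_++1/n\big)e^{-c\Xi'}\big].$$
If $j^*$ attains the maximum in $\Xi$, then $\Xi-\Xi'\le\sum_{i\le j^*}|\omega_i-1||\xi_i|$. By Chernoff's bound, $\tP(j^*\ge i)\le Ce^{C|t|-ci}$. Hence $\|(\Xi-\Xi')_+\|_2\le CD_k(1+|t|)^2/\mu$. Also $\Xi'\ge-\sum_{i=2}^{\nu_\pm}\omega_i\xi_i$, and these $\xi_i$ have means at most $-c$. So $\|e^{-c\Xi'}\|_2\le Ce^{-c\nu_\pm}$, with a smaller $c$ on the right. Therefore
\begin{equation}\label{add}
\tP(A_k^\pm)\le\tP(A')+CD_k\mu^{-1}(1+|t|)^2e^{-c\nu_\pm}.
\end{equation}

$\bullet$ \emph{A change of variable.} Consider one observation, with tilt parameters $v,w$, and put $\gamma=(a-a^0,b-b^0,v,w)$. Each $\Psi_{a,b}$ is an increasing diffeomorphism of $\R$ onto the same interval $\psi(\R)$. So we can define $e_\gamma=\Psi_{a,b}^{-1}\circ\Psi_{a^0,b^0}$. If $\tilde p$ is the tilted density, define $l_\gamma$ by
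$$\tilde p(e_\gamma(e))\,e_\gamma'(e)=p(e)\exp l_\gamma(e).$$
Then $l_0=0$ and
$$\tP(A')=\E\Big[\one_{A^0}\exp\sum_{i\le L}l_{\gamma_i}(\eps_i)\Big].$$

By (C1), all partial derivatives of $\Psi$ in $(e,a,b)$ of orders one to three are bounded by $C\partial_e\Psi$. By implicit differentiation, $e_\gamma$ and $\log e_\gamma'$ have bounded first and second derivatives in $\gamma$. So, for $\|\gamma\|\le c$, the first two derivatives of $l_\gamma$ in $\gamma$ are bounded by $CG$, where $G=1+|p'/p|+|\psi|$. By (A2), $p(e+y)\ge p(e)\exp\{y(p'/p)(e)-Cy^2\}$. Integration in $e$ gives
\begin{equation}\label{subg}
\E\exp\{y\,(p'/p)(\eps)\}\le e^{Cy^2},\qquad y\in\R .
\end{equation}
Thus $G(\eps)$ has an exponential moment, and $\|G(\eps)\|_j\le Cj$. Let $\dot l_i$ be the gradient of $l_\gamma(\eps_i)$ at $\gamma=0$. Differentiating $\E e^{l_\gamma(\eps_i)}=1$ gives $\E\dot l_i=0$.

Put $\bar\gamma=(-y_k^-,-y_k^+,y_k^\pm,0)$. By Taylor's formula and (B2), $\|\gamma_i-\bar\gamma\|\le CiB^q/\mu$, and $\|\bar\gamma\|\le CB\mu^{-1/2}$. Under $\PP$ the sequence
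$$N_j=\exp\Big\{\sum_{i\le j}l_{\gamma_i}(\eps_i)\Big\}-1-\bar\gamma\cdot\sum_{i\le j}\dot l_i$$
is a centred martingale. Use $|e^y-1-y|\le y^2e^{|y|}$, H\"older's inequality and $L\max_i\|\gamma_i\|=o(1)$. They give $\|N_j\|_j\le C\mu^{-1}B^qj^q$. Also $\|\sum_{i\le j}\dot l_i\|_j\le Cj^2$. Lemma \ref{lwalk} now yields
\begin{equation}\label{rel}
\frac{\tP(A')}{\PP(A^0)}=1+\bar\gamma\cdot\E\Big[\sum_{i\le L}\dot l_i\,\Big|\,A^0\Big]+O(\mu^{-1}B^q),
\end{equation}
and the conditional mean is nonrandom and $O((1+|t|)^2)$.

Add the linear terms in (\ref{rel}) for the two sides. Define $\tilde g_k^-(t)$ and $\tilde g_k^+(t)$ as the coefficients of $y_k^-$ and $y_k^+$ in this sum. Finally, multiply the bounds (\ref{add}) for the two sides, using (\ref{pis}) and (\ref{rel}). The result follows because $\nu_++\nu_-=|t|$ and the right side of (\ref{rel}) is $1+o(1)$.\fin

\begin{lemma}\label{lpiece}
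There are nonrandom odd polynomials $P_k$, of degree at most $3$ with bounded coefficients, and matrices $E_k$ that depend only on the design, with $\|E_k\|\le CD_k$, such that
\begin{multline*}
\log\Phi_k+\sum_{i\in I_k(t)}\Lambda_i-d\le-\frac d2\log(2\pi)-\frac{\|u_k\|^2}2+\eta_kP_k(u_k)+\frac{\eta_k}2\big(\tr E_k-u_k^\top E_ku_k\big)\\
+y_k^+\lambda(-d_k)(-t_k)_++y_{k+1}^-\lambda(d_{k+1})(t_{k+1})_++C\delta_kB_k^q .
\end{multline*}
The terms containing $t_0$ or $t_{K+1}$ are zero.
\end{lemma}

\pf{Lemma \ref{lpiece}} We drop the index $k$ where possible. Define $E$ by $\sigma^2\eta^2\sum_{i\in I_k}zz^\top(x_i)=\mathrm{Id}+\eta E$. Lemma \ref{ldesign}(b) gives $\|E\|\le CD_k$.

$\bullet$ \emph{The sum of the $\Lambda_i$.} Let $i\in I_k$, write $z=z(x_i)$ and $Z=Z(x_i)$, and put $\omega=\eta H(x_i)(1+\|u\|)=o(1)$. Then
\begin{align*}
b_{k,i}&=-\eta\,z\cdot u-\tfrac12\eta^2u^\top Zu+O(\omega^3),\\
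v_i&=\eta\,z\cdot u+\eta^2(u^\top Zu-\tr Z)+O(\omega^3),\\
w_i&=\eta^2\|z\|^2+2\eta^3z^\top Zu+O(\omega^4).
\end{align*}
By (C1) and (C2), $\Lambda$ is $C^4$ for bounded $b$ and small $v,w$. Up to $O(\omega^4)$, it equals $\sigma^2(w+vb+v^2/2)$ plus a fixed linear combination of $bw$, $vw$ and the cubic monomials in $(b,v)$. Hence
$$\Lambda_i=\sigma^2\eta^2\big(\|z\|^2-\tfrac12(z\cdot u)^2\big)+\eta^3P(u;z,Z)+O(\omega^4),$$
where $P$ is a fixed polynomial, odd and of degree at most $3$ in $u$, and of degree at most $3$ in $(z,Z)$. By Lemma \ref{ldesign}(b), the sum of the right side over all of $I_k$ is
$$d-\tfrac12\|u\|^2+\eta\big(\tr E-\tfrac12u^\top Eu\big)+\eta\,\E[P(u;z(X),Z(X))\mid X\in J_k]+O(\eta^2B_k^q).$$
The indices of $I_k\setminus I_k(t)$ account for $O(\eta^2B_k^q)$ of this sum.

For $i\in I_k(t)\setminus I_k$, use $\Lambda(b,v,w)=v\lambda(b)+O(v^2+w)$ and (B2). Each of the $(-t_k)_+$ such indices on the left gives $y_k^+\lambda(-d_k)+O(\delta_kB_k^q)$. Each of the $(t_{k+1})_+$ such indices on the right gives $y_{k+1}^-\lambda(d_{k+1})+O(\delta_kB_k^q)$.

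$\bullet$ \emph{The covariance.} Write $\nabla M_{k,t}=\eta\sum_i\psi_ia_i$, where $\psi_i=\psi(\eps_i+b_{k,i})$ and $a_i=\nabla b_{k,i}/\eta$. For $i\in I_k\cap I_k(t)$, the $\tP$-variance of $\psi_i$ is $\sigma^2+c_1\eta\,z\cdot u+O(\omega^2)$, with a fixed real number $c_1$. Also $\nabla b_{k,i}=-\eta z-\eta^2Zu+O(\omega^3)$. Summing as above, the covariance of $\nabla M_{k,t}$ under $\tP$ is
\begin{equation}\label{cov}
\mathrm{Id}+\eta E+\eta E'(u)+O(\eta^2B_k^q),
\end{equation}
where $E'(u)$ is linear in $u$, with bounded nonrandom coefficients.

Conditioning on $A$ affects only the one or two end blocks of length $L$. In such a block the $a_i$ are bounded. Let $N_j$ be the $\tP$-centred sum of its first $j$ terms $\psi_ia_i$, counted from the cut. Apply Lemma \ref{lwalk} to the entries of the martingales $N_j$ and $N_jN_j^\top-\Cov N_j$, whose $L^j$ norms are at most $Cj^4$. It shows that conditioning changes $\Cov N_L$ by $O(B_k^q)$. So the covariance $\Sigma$ of $\nabla M_{k,t}$ under $\tP(\cdot\mid A)$ also has the form (\ref{cov}), and
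$$\log\det\Sigma=\eta\tr E+\eta\tr E'(u)+O(\eta^2B_k^q).$$
The conditioning event of a block has probability at least $e^{-CL}$. By H\"older's inequality, the conditional fourth moment of $\|N_L\|$ is therefore at most $C\|N_L\|_{4L}^4\le CL^8\le m$.

$\bullet$ \emph{The density.} It remains to prove that
\begin{equation}\label{llt}
\Phi_k\le(2\pi)^{-d/2}(\det\Sigma)^{-1/2}(1+C/m).
\end{equation}
We have $\Phi_k\le(2\pi)^{-d}\int|\phi(y)|\,dy$, where $\phi$ is the conditional characteristic function of $\nabla M_{k,t}$. For any random vector $\xi$, symmetrization gives
$$|\E e^{\mathrm iy\cdot\xi}|^2\le1-y^\top\Cov(\xi)\,y+C\|y\|^4\E\|\xi\|^4 .$$
Apply this to each end block and to each remaining term. Since $\sum_i\|a_i\|^4\le Cm$, we get
$$|\phi(y)|\le\exp\{-\tfrac12y^\top\Sigma y+C\|y\|^4/m\}.$$
As $\Sigma=\mathrm{Id}+o(1)$, the region $\|y\|\le c\sqrt m$ contributes at most the right side of (\ref{llt}), for small $c$.

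For the other region, keep only the indices outside the end blocks with $\|a_i\|\le C_0$. For large $C_0$ they satisfy $\sum a_ia_i^\top\ge cm\,\mathrm{Id}$. The $\psi_i$ have densities at most $Ce^{-c|\cdot|}$. Their characteristic functions are therefore bounded in $L^2(\R)$, and are uniformly bounded away from $1$ in modulus outside any neighbourhood of $0$. By the Cauchy--Binet formula, the $a_i$ contain two disjoint bases with determinants at least $c$ in absolute value. By Cauchy--Schwarz, the product of the corresponding $2d$ factors of $|\phi|$ has integral at most $Cm^{d/2}$. For each $y$, at least $cm$ of the other indices satisfy $|a_i\cdot y|\ge c\|y\|$. So the region $\|y\|>c\sqrt m$ contributes at most $Cm^{d/2}e^{-cm}$.

This proves (\ref{llt}). The lemma follows with $P_k(u)=\E[P(u;z(X),Z(X))\mid X\in J_k]-\frac12\tr E'(u)$.\fin

The last lemma shows that the interaction term in $R_1$ never vanishes. Its proof uses the entropy method of Csisz\'ar (1984) for conditional limit theorems. We write $\KL$ for relative entropy.

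\begin{lemma}\label{ltest}
There are functions $\chi_k^\pm:\R\to[-1,1]$ with $\E\chi_k^\pm(\Pi_k)=0$ and $\E[g_k^\pm(t_k^*)\chi_k^\pm(\Pi_k)]\ge c$.
\end{lemma}

\pf{Lemma \ref{ltest}} We treat $g_k^+$; for $g_k^-$, exchange left and right. In the notation of the proof of Lemma \ref{lcut}, we first show that
\begin{equation}\label{grow}
\varsigma g_k^+(t)\ge ct-C\qquad(1\le t\le\ell).
\end{equation}
For these $t$, (\ref{g}) gives $g_k^+=\tilde g_k^+$. The contribution of the side $+$ does not depend on $t$ and is bounded. The side $-$ contributes $\sum_{i\le L}\E[\Upsilon_i(\eps_i)\mid A^0]$ to $\varsigma g_k^+(t)$, where $\Upsilon_i=-\varsigma\,\partial_bl_\gamma|_{\gamma=0}$. Note that $|\Upsilon_i|\le C(1+|p'/p|)$. For a bounded Lipschitz function $g$,
\begin{equation}\label{ibp}
\E[g(\xi_i^0)\Upsilon_i(\eps_i)]=-\varsigma\,\partial_b\E\,g\big(-\varsigma\Psi_{a,b}(\eps)\big)=\E\big[g'(\xi_i^0)\,\partial_b\Psi_{a,b}(\eps_i)\big]
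\end{equation}
at $(a,b)=(a_i^0,b_i^0)$, and $\partial_b\Psi>0$. By approximation, the left side is nonnegative when $g$ is the indicator of a right half-line. Given the other steps, $\one_{A^0}$ is such a function of $\xi_i^0$. So the terms with $i>t$ are nonnegative.

For $i\le t$ the functions $\Upsilon_i$ coincide; call them $\Upsilon$. Let $\nu$ be the average of the conditional laws of $\eps_1,\dots,\eps_t$ given $A^0$. It suffices to prove that $\int\Upsilon\,d\nu\ge c$ for $t\ge C$. By compactness, it is enough to show that this integral has a positive limit along every sequence with $t\to\infty$ and $d_k\to d_*\ne0$.

Along such a sequence, $\xi_i^0=\xi(\eps_i)+o(1)$ uniformly for $i\le t$, where $\xi=-\varsigma\Psi_{d_*,0}$. The variable $\xi(\eps)$ has a negative mean and an exponential moment, and $0$ is interior to its support. So $\E e^{\vartheta\xi(\eps)}$ attains its minimum $e^{-I}$ at some $\vartheta>0$. Let $\nu_0$ be the law of $\eps$, and put $\nu_*=e^{\vartheta\xi+I}\nu_0$.

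By Cram\'er's theorem and the continuity of the rate function at $0$, we have $\PP(\sum_{i\le t}\xi_i^0>0)\ge e^{-tI-o(t)}$. If a sum is positive, some cyclic shift of its terms has all partial sums positive. The steps after $t$ have positive partial sums with probability at least $c$. Hence $\PP(A^0)\ge e^{-tI-o(t)}$.

The conditional law of $(\eps_1,\dots,\eps_t)$ given $A^0$ has entropy at most $-\log\PP(A^0)$ relative to $\nu_0^{\otimes t}$. By superadditivity and convexity of relative entropy, $\KL(\nu\|\nu_0)\le C$ and
$$t\KL(\nu\|\nu_*)\le-\log\PP(A^0)-\vartheta\,\E\Big[\sum_{i\le t}\xi(\eps_i)\,\Big|\,A^0\Big]-tI\le o(t).$$
By Pinsker's inequality, $\nu\to\nu_*$ in total variation. The inequality $\int g\,d\nu\le\KL(\nu\|\nu_0)+\log\int e^g\,d\nu_0$ and (\ref{subg}) give $\int(p'/p)^2d\nu\le C$. Since $\Upsilon$ depends continuously on $d_k$, it follows that $\int\Upsilon\,d\nu\to\int\Upsilon_*\,d\nu_*$, where $\Upsilon_*$ corresponds to $d_*$. Apply (\ref{ibp}) with $g(y)=\min(e^{\vartheta y},r)$ and let $r\to\infty$. The limit equals $\vartheta\int\partial_b\Psi_{d_*,0}\,d\nu_*>0$. This proves (\ref{grow}).

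Now take $\chi_k^+(s)=\varsigma\{\one_{s>y}-\PP(\Pi_k>y)\}$ for a constant $y>0$. The event $\Pi_k>y$ implies $t_k^*\ge1$, and $\E|g_k^+(t_k^*)|\le C$. So (\ref{grow}) gives
$$\E[g_k^+(t_k^*)\chi_k^+(\Pi_k)]\ge\PP(\Pi_k>y)\big\{c\,\E[t_k^*\mid\Pi_k>y]-C\big\}-o(1).$$
For fixed $r\ge1$, the lower bound on $\pi_k$ gives, uniformly in $k$ and $n$,
$$\PP(t_k^*\le r\mid\Pi_k>y)\le\frac{\PP(\zeta_k(r)>y)}{\pi_k(r+1)\,\PP(\zeta_k(r+1)>y)}\longrightarrow0\qquad(y\to\infty).$$
We can thus fix $y$ so that the expression in braces is at least $1$. Since $\PP(\Pi_k>y)\ge\pi_k(1)e^{-y}$, the lemma follows.\fin

\begin{thebibliography}{99}\small

\bibitem{afr} Almudevar, A., Field, C. and Robinson, J. (2000). The density of multivariate M-estimates. {\it Ann. Statist.} 28, 275--297.

\bibitem{chan} Chan, K. S. (1993). Consistency and limiting distribution of the least squares estimator of a threshold autoregressive model. {\it Ann. Statist.} 21, 520--533.

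\bibitem{ck} Chigansky, P. and Klebaner, F. C. (2012). Compound Poisson approximation for triangular arrays with application to threshold estimation. {\it Electron. Commun. Probab.} 17. arXiv:1110.5381.

\bibitem{ciu} Ciuperca, G. (2007). The M-estimator in a multi-phase random nonlinear model. arXiv:0706.0153.

\bibitem{csi} Csisz\'ar, I. (1984). Sanov property, generalized I-projection and a conditional limit theorem. {\it Ann. Probab.} 12, 768--793.

\bibitem{fr} Fearnhead, P. and Rigaill, G. (2019). Changepoint detection in the presence of outliers. {\it J. Amer. Statist. Assoc.} 114, 169--183.

\bibitem{ghh} Gr{\o}nneberg, S., Hermansen, G. and Hjort, N. L. (2026). Estimation, inference and model selection for jump regression models. arXiv:2602.21663.

\bibitem{hin} Hinkley, D. V. (1970). Inference about the change-point in a sequence of random variables. {\it Biometrika} 57, 1--17.

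\bibitem{jf} Jandhyala, V. K. and Fotopoulos, S. B. (2001). Rate of convergence of the maximum likelihood estimate of a change-point. {\it Sankhy\=a Ser. A} 63, 277--285.

\bibitem{kq} Koul, H. L. and Qian, L. (2002). Asymptotics of maximum likelihood estimator in a two-phase linear regression model. {\it J. Statist. Plann. Inference} 108, 99--119.

\bibitem{kqs} Koul, H. L., Qian, L. and Surgailis, D. (2003). Asymptotics of M-estimators in two-phase linear regression models. {\it Stochastic Process. Appl.} 103, 123--154.

\bibitem{ll} Li, D. and Ling, S. (2012). On the least squares estimation of multiple-regime threshold autoregressive models. {\it J. Econometrics} 167, 240--253.

\bibitem{lbm} Lu, Z., Banerjee, M. and Michailidis, G. (2017). Intelligent sampling and inference for multiple change points in extremely long data sequences. arXiv:1710.07420.

\bibitem{mbr} Mukherjee, D., Banerjee, M. and Ritov, Y. (2022). On robust learning in the canonical change point problem under heavy tailed errors in finite and growing dimensions. {\it Electron. J. Stat.} 16. arXiv:2105.11591.

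\bibitem{ss} Seijo, E. and Sen, B. (2011). Change-point in stochastic design regression and the bootstrap. {\it Ann. Statist.} 39, 1580--1607.

\bibitem{sko} Skovgaard, I. M. (1990). On the density of minimum contrast estimators. {\it Ann. Statist.} 18, 779--789.

\bibitem{yao} Yao, Y.-C. (1988). Estimating the number of change-points via Schwarz' criterion. {\it Statist. Probab. Lett.} 6, 181--189.

\end{thebibliography}

\end{document}
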